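# Sharp Growth Orders of Merit Functions for Cartesian $P_0$ Symmetric Cone Complementarity Problems with the P-Property

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the EP and implicit Lagrangian merit functions of a symmetric cone complementarity problem grow with the distance to the solution. The mapping is assumed to be Lipschitz continuous and Cartesian $P_0$, and all limits of its Jacobians are assumed to have the P-property. The last assumption follows from the uniform Jordan P-property, and for an affine mapping it is the P-property itself. We prove that such a problem has exactly one solution. Let the simple factors of the cone have ranks $q_i$, and put $\kappa_i=\min\{q_i,3\}$ and $N=\prod_i\kappa_i$. Near the solution, the norms of the natural residual, the EP functions and the implicit Lagrangian function are bounded below by multiples of the distance raised to the powers $N$, $N+N/\min_i\kappa_i$ and $2N$, respectively. Far from it, the powers are $1$, $2$ and $2$. On every symmetric cone, this class contains a linear problem for which none of the three local exponents can be lowered. We also show that, on bounded sets and up to a constant, the EP functions dominate every complementarity function with a locally Lipschitz derivative.

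**Keywords** Symmetric cone complementarity problem · Jordan algebra · EP merit functions · Implicit Lagrangian function · Hölder error bound · Cartesian $P_0$-property

## 1 Introduction

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$. For a continuous mapping $F:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for a point $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0.\tag{1}$$

Complementarity problems over the nonnegative orthant, second-order cones and semidefinite cones are all of this form; see [2, 3] for background. The problem is called linear (SCLCP) when $F(\zeta)=L\zeta+b$. We write

$$\mathbb V=\mathbb V_1\times\cdots\times\mathbb V_m,$$

where $\mathbb V_i$ is simple of rank $q_i$, and we split $\zeta$ and $F$ into blocks $\zeta_i$ and $F_i$ accordingly.

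A complementarity function is a mapping $\phi$ on $\mathbb V\times\mathbb V$ whose zero set is

$$\mathcal C:=\{(x,y)\in\mathcal K\times\mathcal K:\ \langle x,y\rangle=0\}.$$

It gives the merit function $\frac12\|\phi(\zeta,F(\zeta))\|^2$ for (1). Let $x_+$ and $x_-$ be the projections of $x$ onto $\mathcal K$ and $-\mathcal K$. The simplest complementarity function is the natural residual

$$r(x,y):=x-(x-y)_+.\tag{2}$$

Two smooth alternatives are the EP functions [4, 5],

$$\begin{aligned}\phi_\alpha(x,y)&:=-x\circ y+\tfrac1{2\alpha}[(x+y)_-]^2, &&0<\alpha\le1,\\ \phi_\beta(x,y)&:=-x\circ y+\tfrac1{2\beta}\left[(x_-)^2+(y_-)^2\right], &&0<\beta<1,\end{aligned}\tag{3}$$

and the implicit Lagrangian function [6, 7],

$$\phi_{\rm MS}(x,y):=x\circ y+\tfrac1{2\gamma}\left\{[(x-\gamma y)_+]^2-x^2+[(y-\gamma x)_+]^2-y^2\right\},\qquad 0<\gamma\ne1.\tag{4}$$

We denote their merit functions by $f_\alpha$, $f_\beta$ and $f_{\rm MS}$.

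Extending work of Tseng [8], Pan and Chen [1] proved that these three merit functions are coercive if $F$ is affine with the P-property, or Lipschitz continuous with the uniform Jordan P-property. Coerciveness keeps the iterates of a descent method bounded. It does not say how close a point with a small merit value is to a solution.

On the orthant, the P-property answers this question too, since it gives a unique solution and a Lipschitz error bound [9]. On symmetric cones, such conclusions are known under the uniform Cartesian P-property [7, 10, 11], which on a simple algebra amounts to strong monotonicity. Much less is known under weaker assumptions. Gowda, Sznajder and Tao [12] showed that a monotone SCLCP with the P-property is uniquely solvable; see [13] for a nonlinear result under a trace condition. Lyapunov transformations show that the solution of such a problem need not depend on $b$ in a Lipschitz way [11, 14, 15]. Hölder error bounds are available for convex conic systems [16, 17] and for polynomial systems [18], but their worst-case exponents deteriorate exponentially with the rank or the dimension.

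This paper determines the worst-case growth when the hypotheses of [1] quoted above are combined with the Cartesian $P_0$-property, the usual blockwise relaxation of monotonicity. Some such addition is needed (Example 6.1). We work under a condition that covers both cases: $F$ is Lipschitz continuous and Cartesian $P_0$, and every limit of Jacobians of $F$ has the P-property. Put

$$\kappa_i:=\min\{q_i,3\},\qquad N:=\kappa_1\cdots\kappa_m,\qquad M:=N+N/\kappa_{\min},\tag{5}$$

where $\kappa_{\min}$ and $\kappa_{\max}$ denote the least and the greatest $\kappa_i$. We show that (1) has a unique solution $\zeta^*$ and that, for some $c>0$,

$$\|\phi(\zeta,F(\zeta))\|\ge c\,\|\zeta-\zeta^*\|^{\theta}\qquad\text{near }\zeta^*,\tag{6}$$

with the following orders $\theta$.

| $\phi$ | $F$ Cartesian $P_0$ | $F$ also monotone |
|---|---|---|
| $r$ | $N$ | $\kappa_{\max}$ |
| $\phi_\alpha,\ \phi_\beta$ | $M$ | $\kappa_{\max}+1$ |
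| $\phi_{\rm MS}$ | $2N$ | $2\kappa_{\max}$ |

The bounds extend to all of $\mathbb V$. On every symmetric cone, each entry is the least order valid for the whole class (Theorem 6.1).

The orders thus stop increasing once the rank of a factor reaches three. They multiply across factors, although no triangular structure is assumed. They also separate the two smooth classes, since $M<2N$ unless $\mathcal K$ has a half-line as a factor. In fact, no complementarity function with a locally Lipschitz derivative has a smaller order than the EP functions on any problem (Theorem 4.1). As a by-product, the uniqueness theorem of [12] extends from monotone to Cartesian $P_0$ transformations. To our knowledge, these results do not appear in the literature for nonpolyhedral cones.

We write $A\lesssim B$ if $A\le CB$ for a constant $C>0$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. Unless more is said, constants may depend on $\mathbb V$, on $\alpha,\beta,\gamma$ and on the problem, but not on the variable points. Pairs carry the product Euclidean norm, and empty products equal $1$.

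## 2 Preliminaries

We first collect the facts on Euclidean Jordan algebras that are needed; proofs can be found in [3]. The unit element is $e$, and the inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Primitive idempotents then have norm one, $\|x\circ y\|\le\|x\|\|y\|$, and the operator $\mathcal L(x):y\mapsto x\circ y$ is self-adjoint. Two elements operator commute if their operators $\mathcal L(\cdot)$ commute. We write $x\preceq y$ for $y-x\in\mathcal K$.

Every $x$ has a spectral decomposition $x=\sum_j\lambda_jc_j$ in a Jordan frame $\{c_j\}$. Scalar functions act on $x$ through the eigenvalues $\lambda_j$. In particular, $x=x_++x_-$ and $|x|=x_+-x_-$. A subalgebra that contains $x$ also contains $x_\pm$, so every subalgebra is spanned by its intersection with $\mathcal K$.

The frame determines the orthogonal Peirce decomposition $\mathbb V=\bigoplus_{j\le l}\mathbb V_{jl}$, and $\mathcal L(x)$ acts on $\mathbb V_{jl}$ as multiplication by $(\lambda_j+\lambda_l)/2$. For a $C^1$ scalar function, the derivative at $x$ of the induced mapping acts on $\mathbb V_{jl}$ as multiplication by the divided difference at $\lambda_j,\lambda_l$ [19]. For an idempotent $c$, the eigenvalues of $\mathcal L(c)$ lie in $\{1,\frac12,0\}$, and the eigenspaces for $1$ and $0$ are subalgebras.

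If $(x,y)\in\mathcal C$, then $x\circ y=0$ and $x,y$ operator commute [12, Proposition 6]. For arbitrary $x,y$, put $r=r(x,y)$ and $s=|x-y|=x+y-2r$. Then

$$(x-r,\,y-r)=\big((x-y)_+,\,(y-x)_+\big)\in\mathcal C,\qquad x\circ y=r\circ s+r^2.\tag{7}$$

Since $r$ is Lipschitz continuous and vanishes on $\mathcal C$, (7) gives

$$\|r(x,y)\|\asymp\operatorname{dist}((x,y),\mathcal C).\tag{8}$$

We use two estimates of Pan and Chen.

**Lemma 2.1** *For all $x,y\in\mathbb V$:*

(a) $\|x_-\|^2+\|y_-\|^2\lesssim\|\phi(x,y)\|$ *for $\phi=\phi_\alpha$ and for $\phi=\phi_\beta$;*

(b) $\|r(x,y)\|^2\lesssim\|\phi_{\rm MS}(x,y)\|$.

*Proof* Part (a) is [1, Lemma 3.3], applied to each simple factor. In the same way, [1, Lemma 4.2] gives $\|r(x,\tau y)\|^2\lesssim\|\phi_{\rm MS}(x,y)\|$ with $\tau=\min\{\gamma,1/\gamma\}$. The set $\mathcal C$ is invariant under $(x,y)\mapsto(x,\tau y)$, so (b) follows from (8). □

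The functions (3) and (4) are known to be continuously differentiable [5, 7]. We need slightly more.

**Lemma 2.2** *The derivatives of $\phi_\alpha$, $\phi_\beta$ and $\phi_{\rm MS}$ are Lipschitz continuous on $\mathbb V\times\mathbb V$.*

*Proof* Since $2(x_\pm)^2=x^2\pm x\circ|x|$, it suffices to treat $x\mapsto x\circ|x|$. For $\varepsilon>0$, let $w=(x^2+\varepsilon^2e)^{1/2}$, a smooth function of $x$. The Peirce decomposition shows that

$$A:=\mathcal L(w)^{-1}\mathcal L(x)=\mathcal L(x)\mathcal L(w)^{-1}$$

has norm at most one. Differentiating $w^2=x^2+\varepsilon^2e$ twice in a direction $h$ gives $w'=Ah$ and $w\circ w''=h^2-(w')^2$. Hence

$$(x\circ w)''=2h\circ w'+A\big(h^2-(w')^2\big),$$

which has norm at most $4\|h\|^2$. The mappings $x\mapsto x\circ w$ therefore have uniformly Lipschitz derivatives. They converge to $x\circ|x|$ locally uniformly as $\varepsilon\downarrow0$, and the Arzelà–Ascoli theorem completes the proof. □

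We next recall the properties of mappings used in the paper.

**Definition 2.1** A linear transformation $L$ on $\mathbb V$ has the *P-property* if $h=0$ is the only element such that $h$ and $Lh$ operator commute and $h\circ Lh\in-\mathcal K$.

**Definition 2.2** On a set $U\subseteq\mathbb V$, a mapping $F$

(i) is *monotone* if $\langle\zeta-\xi,F(\zeta)-F(\xi)\rangle\ge0$ for all $\zeta,\xi\in U$;

(ii) is *Cartesian $P_0$* if, for all distinct $\zeta,\xi\in U$, some index $i$ satisfies $\zeta_i\ne\xi_i$ and $\langle\zeta_i-\xi_i,F_i(\zeta)-F_i(\xi)\rangle\ge0$;

(iii) has the *uniform Jordan P-property* if there is $\rho>0$ with $\lambda_{\max}[(\zeta-\xi)\circ(F(\zeta)-F(\xi))]\ge\rho\|\zeta-\xi\|^2$ for all $\zeta,\xi\in U$.

Clearly, (i) implies (ii). In what follows, $U$ is an open ball. We allow $U=\mathbb V$, in which case every point counts as a center.

**Condition (A) on $U$.** The mapping $F$ is Lipschitz continuous and Cartesian $P_0$ on $U$, and every element of the compact set

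$$\operatorname{cl}\{F'(\zeta):\ \zeta\in U,\ F\text{ is differentiable at }\zeta\}\tag{9}$$

has the P-property.

For smooth mappings on the orthant, the requirement on (9) is of the type of the positively bounded Jacobian condition studied in [20].

**Lemma 2.3** *Let $F$ be Lipschitz continuous and Cartesian $P_0$ on $U$. Then every element of (9) is Cartesian $P_0$. Moreover:*

(a) *(A) holds on $U$ if $F(\zeta)=L\zeta+b$ and $L$ has the P-property;*

(b) *(A) holds on $U$ if $F$ has the uniform Jordan P-property on $U$;*

(c) *(A) holds on a small ball about $\xi\in U$ if $F$ is $C^1$ near $\xi$ and $F'(\xi)$ has the P-property.*

*Proof* A linear $L$ fails to be Cartesian $P_0$ exactly when some $h\ne0$ satisfies $\langle h_i,(Lh)_i\rangle<0$ for all $i$ with $h_i\ne0$. This is an open condition on $L$. It cannot hold for $L=F'(\zeta)$, because the points $\zeta$ and $\zeta+th$ would then violate Definition 2.2(ii) for small $t$. This proves the first assertion.

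Part (a) is immediate. In (b), every $L$ in (9) satisfies $\lambda_{\max}(h\circ Lh)\ge\rho\|h\|^2$. Part (c) holds because the transformations with the P-property form an open set, by compactness of the unit sphere. □

## 3 Growth of the Natural Residual

In this section, we prove unique solvability and the bound of order $N$. The proof combines an inequality for complementary pairs in one simple factor with a determinant estimate that links the factors.

For elements $h,k$ of one factor, define the bilinear mapping

$$B(h,k):=\big(h\circ k,\ \mathcal L(h)\mathcal L(k)-\mathcal L(k)\mathcal L(h)\big),$$

and put $\omega(h,k):=\|B(h,k)\|$ for any fixed norm. We call the pair $(h,k)$ *null* if $B(h,k)=0$. Complementary pairs are null. The first lemma is the source of the number $\min\{q,3\}$.

**Lemma 3.1** *Let $\mathbb V$ be simple of rank $q$, and let $\kappa=\min\{q,3\}$. Let $(x,y)$ and $(x',y')$ be distinct elements of $\mathcal C$ with norms at most $R$. Put $(h,k)=(x-x',y-y')$, $\sigma=\|(h,k)\|$ and $g=-\langle h,k\rangle$. Then $g\ge0$ and*

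$$\omega(h,k)^2\lesssim\sigma^{3-\kappa}R^{\kappa-1}g,$$

*with a constant that depends only on $\mathbb V$.*

*Proof* By complementarity,

$$g=\langle x,y'\rangle+\langle x',y\rangle\ge0,\qquad B(h,k)=-B(x,y')-B(x',y).\tag{10}$$

If $q=1$, then $\omega(h,k)\asymp|hk|=g\le\sigma^2$, which gives the claim.

For the other cases, we first show that

$$\omega(u,v)^2\lesssim\|u\|\|v\|\langle u,v\rangle\qquad\text{for }u,v\in\mathcal K.\tag{11}$$

Let $c,c'$ be primitive idempotents, and let $c'_0$ be the projection of $c'$ onto the kernel of $\mathcal L(c)$. This kernel is spanned by elements of $\mathcal K$ orthogonal to $c$, so $B(c,c'_0)=0$. Also,

$$\langle c,c'\rangle=\langle c\circ c',c'\rangle\ge\tfrac12\|c'-c'_0\|^2.$$

Hence $\omega(c,c')\lesssim\langle c,c'\rangle^{1/2}$. For spectral decompositions $u=\sum_j\lambda_jc_j$ and $v=\sum_l\mu_lc'_l$, the Cauchy–Schwarz inequality now gives

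$$\omega(u,v)\lesssim\sum_{j,l}\lambda_j\mu_l\langle c_j,c'_l\rangle^{1/2}\le(\operatorname{tr}u\,\operatorname{tr}v)^{1/2}\langle u,v\rangle^{1/2}.$$

This proves (11).

Relations (10) and (11) settle the case $q\ge3$. They also settle the case $q=2$ when $\min\{\|x'\|,\|y'\|\}\le2\sigma$, because then $\|x\|\|y'\|$ and $\|x'\|\|y\|$ are at most $3\sigma R$.

Suppose finally that $q=2$ and $\|x'\|,\|y'\|>2\sigma$. All four elements are nonzero, so

$$x=\lambda c,\quad y=\mu(e-c),\quad x'=\lambda'c',\quad y'=\mu'(e-c')$$

with primitive idempotents $c,c'$. Here $\lambda',\mu'>2\sigma$, $|\lambda-\lambda'|\le\sigma$ and $|\mu-\mu'|\le\sigma$. Put $v=c-c'$. Then

$$g=\tfrac12(\lambda\mu'+\lambda'\mu)\|v\|^2\ge\tfrac12\lambda'\mu'\|v\|^2.$$

From $h=(\lambda-\lambda')c+\lambda'v$ and $k=(\mu-\mu')(e-c)-\mu'v$, we get

$$B(h,k)=-\mu'B(h,v)+\lambda'(\mu-\mu')B(v,e-c).$$

Thus $\omega(h,k)\lesssim\sigma(\lambda'+\mu')\|v\|$. Since

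$$(\lambda'+\mu')^2\le\frac{4R\lambda'\mu'}{\min\{\lambda',\mu'\}}\le\frac{2R\lambda'\mu'}{\sigma},$$

it follows that $\omega(h,k)^2\lesssim\sigma Rg$. □

We return to a general algebra. For $p=(h,k)\in\mathbb V\times\mathbb V$, write

$$p_i=(h_i,k_i),\qquad\sigma_i=\|p_i\|,\qquad g_i=-\langle h_i,k_i\rangle.$$

Call $p$ *admissible* if $g_i\ge0$ for all $i$. By (10), every difference of two elements of $\mathcal C$ is admissible. For admissible $p$, let $T[p]$ be the block diagonal operator with blocks

$$T_iv=\frac{\langle h_i-k_i,v\rangle}{\|h_i-k_i\|^2}\,(h_i+k_i),$$

where $T_i=0$ if $p_i=0$. Since $\|h_i\mp k_i\|^2=\sigma_i^2\pm2g_i$ and $2g_i\le\sigma_i^2$, we have

$$T[p](h-k)=h+k,\qquad 1-\|T_i\|\ge\tfrac12\big(1-\|T_i\|^2\big)\ge g_i/\sigma_i^2\quad(p_i\ne0).\tag{12}$$

Conversely, for any block diagonal $T$ with $\|T\|<1$,

$$h+k=T(h-k)\quad\Longrightarrow\quad\langle h_i,k_i\rangle<0\ \text{ whenever }h_i\ne0.\tag{13}$$

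Indeed, $h_i\ne0$ forces $h_i-k_i\ne0$, and hence $\|h_i+k_i\|<\|h_i-k_i\|$.

Define

$$\Delta(L,T):=\det\big(I+L-T(I-L)\big).$$

For scalar blocks, this determinant underlies the Cayley transform description of P-matrices; see [21]. We use it with blocks of rank at most one.

**Lemma 3.2** *Let $\mathcal J$ be a compact set of Cartesian $P_0$ linear transformations with the P-property. Then $\Delta(L,T)>0$ for $L\in\mathcal J$ and block diagonal $T$ with $\|T\|<1$. Moreover, there are $\eta,c>0$ such that, with*

$$\Gamma(p):=\{i:\ \omega(p_i)>\eta\sigma_i^2\},$$

*every $L\in\mathcal J$ and every admissible $p$ satisfy*

$$\Delta(L,T[p])\ge c\prod_{i\in\Gamma(p)}g_i/\sigma_i^2.\tag{14}$$

*Proof* Let $\|T\|<1$. By (13) and the Cartesian $P_0$-property of $tL$, we have $\Delta(tL,tT)\ne0$ for $t\in[0,1]$. The value at $t=0$ is $1$, so $\Delta(L,T)>0$. By continuity, $\Delta(L,T)\ge0$ whenever $\|T\|\le1$. We prove (14) in three steps.

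*Step 1.* Suppose that $\|T\|\le1$ and that $T_i$ has rank at most one. Let $T^{(i)}$ be obtained from $T$ by replacing $T_i$ with $0$. We claim that

$$\Delta(L,T)\ge(1-\|T_i\|)\,\Delta(L,T^{(i)}).\tag{15}$$

We may assume $T_i\neq0$. If $T_i$ is replaced with $\tau T_i/\|T_i\|$, the determinant becomes an affine function of $\tau$, because the perturbation has rank at most one. This function is nonnegative at $\tau=1$. Evaluating it at $\tau=\|T_i\|$ gives (15).

*Step 2.* We show that $\Delta(L,T[\bar p])>0$ if every block of $\bar p=(\bar h,\bar k)$ is null. Otherwise, choose a counterexample $\bar p$ with the fewest nonzero blocks, and put $T=T[\bar p]$. There is $h\ne0$ such that $k=Lh$ satisfies $h+k=T(h-k)$. Fix $i$, and consider three cases.

- If $\bar p_i=0$, then $k_i=-h_i$.
- If $\bar p_i\ne0$ and $h_i-k_i=\tau(\bar h_i-\bar k_i)$ for some $\tau\in\mathbb R$, then $(h_i,k_i)=\tau\bar p_i$ is null.
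- In the remaining case, the strict Cauchy–Schwarz inequality gives $\|h_i+k_i\|<\|h_i-k_i\|$. Replace $T_i$ with the block built from $(h_i,k_i)$, whose norm is less than one. The determinant remains zero, since $h$ remains in the kernel. By (15), $\Delta(L,T^{(i)})=0$, which contradicts the choice of $\bar p$.

Only the first two cases occur. Thus $h$ and $Lh$ operator commute and $h\circ Lh\in-\mathcal K$, contrary to the P-property.

*Step 3.* There are $\eta,c>0$ such that $\Delta(L,T[p])\ge c$ whenever $\Gamma(p)=\emptyset$. If not, there are $L^n\in\mathcal J$ and admissible $p^n$ with $\omega(p^n_i)\le\|p^n_i\|^2/n$ for all $i$ and $\Delta(L^n,T[p^n])\to0$. Rescaling a block does not change $T[p^n]$. Along a subsequence, we may therefore assume that each block is always zero or always of norm one, and that $L^n$ and $p^n$ converge. Then $T[p^n]$ converges as well, and the limit contradicts Step 2.

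For a general admissible $p$, remove the blocks in $\Gamma(p)$ one at a time, using (15) and (12). This gives (14). □

To pass from Jacobians to increments, we use a standard argument on inverses of Sobolev homeomorphisms (compare [22]). We include it for completeness.

**Lemma 3.3** *Let $U$ have center $\xi$, and let $\Psi:U\to\mathbb V$ be injective and Lipschitz continuous. Suppose that $\det\Psi'>0$ and $\|(\Psi')^{-1}\|\le\Lambda$ almost everywhere. Then $\|\zeta-\xi\|\le\Lambda\|\Psi(\zeta)-\Psi(\xi)\|$ for all $\zeta\in U$.*

*Proof* By invariance of domain, $\Omega=\Psi(U)$ is open and $G=\Psi^{-1}$ is continuous. In this proof, subscripts denote orthonormal coordinates. The Piola identity $\sum_n\partial_n(\operatorname{adj}\Psi')_{nl}=0$ holds for Lipschitz mappings in the sense of distributions. Together with the change of variables formula, it gives, for $\chi\in C_c^\infty(\Omega)$,

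$$\begin{aligned}\int_\Omega G_j\,\partial_l\chi&=\int_U\zeta_j\sum_n(\operatorname{adj}\Psi')_{nl}\,\partial_n(\chi(\Psi))\\&=-\int_U(\operatorname{adj}\Psi')_{jl}\,\chi(\Psi)=-\int_\Omega\big(\Psi'(G)^{-1}\big)_{jl}\,\chi.\end{aligned}$$

Since $\Psi$ maps null sets to null sets, the weak derivative of $G$ has norm at most $\Lambda$. Thus $G$ is $\Lambda$-Lipschitz on every segment contained in $\Omega$.

Put $\ell=\|\Psi(\zeta)-\Psi(\xi)\|$, and suppose that $\Lambda\ell<\|\zeta-\xi\|$. The closed ball of radius $\Lambda\ell$ about $\xi$ then lies in $U$, and its image is a compact subset of $\Omega$. As long as the segment from $\Psi(\xi)$ to $\Psi(\zeta)$ stays in $\Omega$, it stays in this compact set. Hence the whole segment lies in $\Omega$, and $\|\zeta-\xi\|\le\Lambda\ell$, a contradiction. □

When (A) holds, we fix a set $\mathcal J$ as in Lemma 3.2 that contains (9), and we define $\Gamma(p)$ accordingly. In the rest of this section, all constants depend only on $\mathbb V$ and $\mathcal J$. The next proposition is the main estimate of the paper.

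**Proposition 3.1** *Let (A) hold on a ball $U$ with center $\xi$. For $\zeta\in U$, put $d=\|\zeta-\xi\|$ and $Z=(\zeta-\xi,F(\zeta)-F(\xi))$.*

(a) *Every admissible $p$ satisfies*

$$\|Z-p\|\gtrsim d\prod_{i\in\Gamma(p)}g_i/\sigma_i^2.$$

(b) *Suppose that $0<d\le R$ and that $p$ is a difference of two elements of $\mathcal C$ with norms at most $R$. Then*

$$\|Z-p\|\gtrsim R\,(d/R)^{N(p)},\qquad\text{where } N(p):=\prod_{i\in\Gamma(p)}\kappa_i.$$

*Proof* (a) Let $T=T[p]$ and

$$\Psi_t(\zeta)=\zeta+F(\zeta)-tT(\zeta-F(\zeta)).$$

For $0<t<1$, this mapping is injective on $U$, by (13) and the Cartesian $P_0$-property. Its Jacobians are uniformly bounded, and their determinants are at least $\min_{L\in\mathcal J}\Delta(L,tT)>0$. Cramer's rule and Lemma 3.3 give

$$\|\Psi_t(\zeta)-\Psi_t(\xi)\|\gtrsim d\,\min_{L\in\mathcal J}\Delta(L,tT).$$

Let $t\uparrow1$. The vector $\Psi_1(\zeta)-\Psi_1(\xi)$ is the image of $Z$ under the linear mapping $(u,v)\mapsto u+v-T(u-v)$. This mapping has norm at most $2$ and annihilates $p$, by (12). Now (14) gives (a).

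(b) By Lemma 3.1,

$$g_i/\sigma_i^2\gtrsim(\sigma_i/R)^{\kappa_i-1}\qquad\text{for }i\in\Gamma(p).\tag{16}$$

Renumber the factors so that $\Gamma(p)=\{1,\dots,n\}$, possibly with $n=0$, and $\sigma_1\ge\dots\ge\sigma_n$. Put

$$\delta=\|Z-p\|/R,\qquad\tau_j=\sigma_j/R\ \ (j\le n),\qquad\tau_{n+1}=0,$$

and define $P_0=d/R$ and $P_j=P_{j-1}\tau_j^{\kappa_j-1}$. Apply (a) to the pair obtained from $p$ by setting the blocks $j+1,\dots,n$ to zero. Together with (16), this gives a constant $c>0$ such that

$$\delta+\sqrt m\,\tau_{j+1}\ge cP_j,\qquad j=0,\dots,n.$$

Let $j$ be the first index with $\delta\ge cP_j/2$. It exists because $\tau_{n+1}=0$. For $i<j$, we have $\tau_{i+1}\gtrsim P_i$, and hence $P_{i+1}\gtrsim P_i^{\kappa_{i+1}}$. Therefore

$$\delta\gtrsim P_j\gtrsim(d/R)^{\kappa_1\cdots\kappa_j}\ge(d/R)^{N(p)}.\qquad\square$$

We can now establish the growth of the natural residual.

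**Theorem 3.1**

(a) *Let $\zeta^*$ solve (1), and let (A) hold on a ball $U$ with center $\zeta^*$. Put $R^*=\|(\zeta^*,F(\zeta^*))\|$. Then, for $\zeta\in U$ with $d=\|\zeta-\zeta^*\|>0$,*

$$\|r(\zeta,F(\zeta))\|\gtrsim\frac{d^N}{(d+R^*)^{N-1}}.\tag{17}$$

(b) *If (A) holds on $\mathbb V$, then (1) has exactly one solution, and $R^*\lesssim\|F(0)\|$.*

*Proof* (a) Write $r=r(\zeta,F(\zeta))$ and

$$p=(\zeta-r,\,F(\zeta)-r)-(\zeta^*,F(\zeta^*)).\tag{18}$$

With $\xi=\zeta^*$, we have $Z-p=(r,r)$. Lipschitz continuity gives $\|r\|\lesssim d$ and $\|p\|\lesssim d$. By (7), Proposition 3.1(b) applies with $R$ a fixed multiple of $d+R^*$. Since $N(p)\le N$, we obtain (17).

(b) For $t\in[0,1]$, let $F^t(\zeta)=tF(\zeta)+(1-t)\zeta$. These mappings are Cartesian $P_0$, and their Jacobians lie in the compact set

$$\{tL+(1-t)I:\ L\in\mathcal J,\ 0\le t\le1\}.$$

Every element of this set is Cartesian $P_0$ and has the P-property, as is seen directly from the definitions.

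Suppose that $\zeta$ solves the problem for $F^t$. Then $p=(\zeta,F^t(\zeta))$ has null blocks, so $\Gamma(p)=\emptyset$. Proposition 3.1(a), with $\xi=0$, gives $\|\zeta\|\lesssim\|F^t(0)\|\le\|F(0)\|$, uniformly in $t$. On a large ball, the Brouwer degree of $\zeta\mapsto r(\zeta,F^t(\zeta))$ is therefore independent of $t$. At $t=0$ this mapping is the identity, so a solution exists at $t=1$. The same estimate and Lipschitz continuity bound $R^*$. Uniqueness follows from (a). □

**Corollary 3.1** *Let (A) hold on $\mathbb V$. For each $b$, the SCCP for $F+b$ has a unique solution $S(b)$, and*

$$\|S(b)-S(b')\|\lesssim\|b-b'\|^{1/N}\big(\|F(0)+b\|+\|F(0)+b'\|\big)^{1-1/N}.$$

*In particular, for a Cartesian $P_0$ linear transformation $L$, the SCLCP is uniquely solvable for every $b$ if and only if $L$ has the P-property.*

*Proof* Adding $b$ changes neither (A) nor $\mathcal J$. The natural residual of $S(b')$ in the problem for $F+b$ has norm at most $\|b-b'\|$, so the estimate follows from Theorem 3.1. Unique solvability for every $b$ implies the P-property for any linear $L$ [12]. □

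When $\mathcal K=\mathbb R^n_+$, we have $N=1$, and Theorem 3.1 contains the classical Lipschitz error bound for P-matrices [9].

## 4 Growth of $f_\alpha$ and $f_\beta$

In this section, we first determine the size of the EP functions and compare them with other smooth complementarity functions. We then derive their growth order. With $r$ and $s$ as in (7), define

$$\Theta(x,y):=\|r\circ s\|+\|r\|^2.$$

By (7),

$$\Theta(x,y)\asymp\|x\circ y\|+\|r\|^2.\tag{19}$$

**Lemma 4.1** *On $\mathbb V\times\mathbb V$, we have $\|\phi_\alpha\|\asymp\|\phi_\beta\|\asymp\Theta$.*

*Proof* Let $\phi$ be either function. By (7), the norms $\|x_-\|$, $\|y_-\|$ and $\frac12\|(x+y)_-\|$ are at most $\|r\|$. Hence $\|\phi\|\lesssim\Theta$.

Conversely, $\|(x+y)_-\|\le\|x_-\|+\|y_-\|$, so Lemma 2.1(a) and (3) give

$$\|(x+y)_-\|^2+\|x\circ y\|\lesssim\|\phi(x,y)\|.$$

To bound $r$, we argue as in the Powers–Størmer inequality [23]. Put $w=|x+y|-s$, so that $w\circ(|x+y|+s)=4x\circ y$. If $w=\sum_j\lambda_jc_j$ is a spectral decomposition, then

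$$4|\langle c_j,x\circ y\rangle|=|\lambda_j|\,\langle c_j,|x+y|+s\rangle\ge|\lambda_j|\,|\langle c_j,w\rangle|=\lambda_j^2.$$

Thus $\|w\|^2\lesssim\|x\circ y\|$. Since $2r=w+2(x+y)_-$, we get $\|r\|^2\lesssim\|\phi(x,y)\|$. Now (19) completes the proof. □

**Theorem 4.1** *Let $\phi$ map $\mathbb V\times\mathbb V$ into a Euclidean space, vanish on $\mathcal C$, and have a locally Lipschitz derivative. Then $\|\phi\|\lesssim\|\phi_\alpha\|$ on every bounded set, with a constant depending on $\phi$ and on the set. If $\phi'$ is globally Lipschitz, the inequality holds on $\mathbb V\times\mathbb V$.*

*Proof* Let $x-y=\sum_j\lambda_jc_j$ be a spectral decomposition, and let $r=\sum_{j\le l}r_{jl}$ be the Peirce decomposition of $r$ in this frame. Then

$$r\circ s=\sum_{j\le l}\tfrac12(|\lambda_j|+|\lambda_l|)\,r_{jl}.$$

Let $z=((x-y)_+,(y-x)_+)$, and let $z^{jl}$ be obtained from $z$ by deleting the terms in $c_j$ and $c_l$.

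Consider the subalgebra $W=\mathbb V_{jj}+\mathbb V_{jl}+\mathbb V_{ll}$. For $v\in W\cap\mathcal K$ and $t\ge0$, both $z^{jl}+(tv,0)$ and $z^{jl}+(0,tv)$ belong to $\mathcal C$. Hence $\phi'(z^{jl})$ vanishes on $W\times W$, and

$$\|\phi'(z)(r_{jl},r_{jl})\|\lesssim\|z-z^{jl}\|\,\|r_{jl}\|\le(|\lambda_j|+|\lambda_l|)\|r_{jl}\|\le2\|r\circ s\|.$$

Since $(x,y)=z+(r,r)$ and $\phi(z)=0$, Taylor's formula gives $\|\phi(x,y)\|\lesssim\Theta(x,y)$. The result follows from Lemma 4.1. □

By Lemma 2.2, the EP functions themselves belong to the class in Theorem 4.1, and so does $\phi_{\rm MS}$. In particular, $f_{\rm MS}\lesssim f_\alpha\asymp f_\beta$ for every mapping $F$. Any hypothesis that makes $f_{\rm MS}$ coercive therefore makes the EP merit functions coercive too.

Lemma 4.1 and Theorem 3.1 give the order $2N$ for the EP functions. The improvement to $M$ comes from the term $r\circ s$, through the following lemma.

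**Lemma 4.2** *Fix $s^*\in\mathcal K$. For $r\in\mathbb V$ and $s$ in a bounded subset of $\mathcal K$,*

$$|\langle r,s-s^*\rangle|\lesssim\|r\circ s\|+\|r\|\,\|s-s^*\|^2.$$

*Proof* Since $|r|=\operatorname{sgn}(r)\circ r$, we have

$$|\langle r,s\rangle|\le\langle|r|,s\rangle=\langle\operatorname{sgn}(r),r\circ s\rangle\lesssim\|r\circ s\|.$$

This suffices if $s^*=0$. Otherwise, let $\lambda$ be the least positive eigenvalue of $s^*$. Then

$$\lambda s^*\preceq(s^*)^2\preceq2s^2+2(s-s^*)^2\preceq2\|s\|\,s+2(s-s^*)^2.$$

Taking the inner product with $|r|$ gives the required bound for $|\langle r,s^*\rangle|\le\langle|r|,s^*\rangle$. □

**Theorem 4.2** *Let $\zeta^*$ solve (1), and let (A) hold on a ball $U$ with center $\zeta^*$. Then, for $\zeta\in U$ and $d=\|\zeta-\zeta^*\|$,*

$$f_\alpha(\zeta)\asymp f_\beta(\zeta)\gtrsim\min\{d^{2M},d^4\}.$$

*Proof* Put $\varepsilon=\Theta(\zeta,F(\zeta))$. By Lemma 4.1, it suffices to prove $\varepsilon\gtrsim\min\{d^M,d^2\}$. For $d\ge1$, this follows from (17).

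Let $0<d\le1$, and let $p=(h,k)$ be given by (18). The quantities $\varepsilon$ and $\sigma_i$ are bounded, and Proposition 3.1(b) applies with a fixed $R$. Moreover,

$$\|Z-p\|\lesssim\sqrt\varepsilon,\qquad h+k=s-s^*,$$

where $s=|\zeta-F(\zeta)|$ and $s^*=\zeta^*+F(\zeta^*)$. Lemma 4.2, applied in each factor, gives

$$\begin{aligned}\langle\zeta_i-\zeta^*_i,F_i(\zeta)-F_i(\zeta^*)\rangle&=-g_i+\langle r_i,s_i-s_i^*\rangle+\|r_i\|^2\\&\le-g_i+C\big(\varepsilon+\sqrt\varepsilon\,\sigma_i^2\big).\end{aligned}\tag{20}$$

By the Cartesian $P_0$-property, the left side is nonnegative for some $i$. Fix such an index. Then

$$g_i\lesssim\varepsilon+\sqrt\varepsilon\,\sigma_i^2.\tag{21}$$

*Case (i): $i\notin\Gamma(p)$.* Here $N(p)\le N/\kappa_i$, so Proposition 3.1(b) gives $\varepsilon\gtrsim d^{2N/\kappa_i}$. This suffices, because $2N/\kappa_i\le N+N/\kappa_i\le M$.

*Case (ii): $i\in\Gamma(p)$.* Put $X=\sigma_i^{(\kappa_i+1)/2}$. By (16), $X^2\lesssim g_i$. Since $\kappa_i\le3$ and $\sigma_i$ is bounded, $\sigma_i^2\lesssim X$. Hence (21) gives $X^2\lesssim\varepsilon+\sqrt\varepsilon X$, and so

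$$\sigma_i\lesssim\varepsilon^{1/(\kappa_i+1)}.$$

Let $p'$ be obtained from $p$ by setting block $i$ to zero. It is again a difference of two elements of $\mathcal C$ with norms at most $R$, and $N(p')\le N/\kappa_i$. By Proposition 3.1(b),

$$d^{N/\kappa_i}\lesssim\|Z-p'\|\lesssim\sqrt\varepsilon+\sigma_i\lesssim\varepsilon^{1/(\kappa_i+1)}.$$

Therefore $\varepsilon\gtrsim d^{N+N/\kappa_i}\ge d^M$. □

For monotone mappings, the number of factors plays no role in the order.

**Theorem 4.3** *In the setting of Theorem 4.2, suppose also that $F$ is monotone on $U$. Then*

$$\|r(\zeta,F(\zeta))\|\gtrsim\min\{d^{\kappa_{\max}},d\},\qquad f_\alpha(\zeta)\asymp f_\beta(\zeta)\gtrsim\min\{d^{2\kappa_{\max}+2},d^4\}.$$

*Proof* We keep the notation of the previous proof and again assume $0<d\le1$. By Proposition 3.1(a), there is $c>0$ such that $\|Z-p'\|\ge cd$ for all admissible $p'$ with $\Gamma(p')=\emptyset$. Let $p'$ be obtained from $p$ by setting to zero all blocks with $\sigma_i\le cd/(2\sqrt m)$.

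If $\Gamma(p')=\emptyset$, then $\|Z-p\|\ge cd/2$. Hence $\|r\|\gtrsim d$ and $\varepsilon\gtrsim d^2$, which suffices.

Otherwise, some $i\in\Gamma(p)$ has $\sigma_i\gtrsim d$, and (16) gives $\sum_jg_j\gtrsim d^{\kappa_{\max}+1}$. Sum (20) over all factors and use monotonicity. The first and second lines of (20) give, respectively,

$$d^{\kappa_{\max}+1}\lesssim d\,\|r\|,\qquad d^{\kappa_{\max}+1}\lesssim\varepsilon+\sqrt\varepsilon\,d^2.$$

The first inequality is the bound for $r$. Since $d^2\le d^{(\kappa_{\max}+1)/2}$, the second gives $\varepsilon\gtrsim d^{\kappa_{\max}+1}$. □

If $\zeta$ and $F(\zeta)$ lie in $\mathcal K$, then $\phi_\alpha(\zeta,F(\zeta))=-\zeta\circ F(\zeta)$. Hence, when (A) holds on $\mathbb V$, a feasible point with $\zeta\circ F(\zeta)=\mu e$ is within $O(\mu^{1/M})$ of the solution as $\mu\downarrow0$. If $F$ is also monotone, the distance is $O(\mu^{1/4})$ on every symmetric cone. No strict complementarity is needed.

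## 5 Growth of $f_{\rm MS}$

The lower bound for the implicit Lagrangian follows from the one for the natural residual. To show later that it cannot be improved, we also need an upper estimate.

**Lemma 5.1** *Let $z=(\sum_jx_jc_j,\sum_jy_jc_j)\in\mathcal C$, where $\{c_j\}$ is a Jordan frame. Let $\Pi$ be the orthogonal projection onto the sum of the Peirce spaces $\mathbb V_{jl}=\mathbb V_{lj}$ with $x_j>0$ and $y_l>0$. Then, uniformly in $z$, $h$ and $k$,*

$$\|\phi_{\rm MS}(z+(h,k))\|\lesssim\|z\|\,\|(\Pi h,\Pi k)\|+\|(h,k)\|^2.$$

*Proof* Each remaining Peirce space has $y_j=y_l=0$ or $x_j=x_l=0$. In the first case, the divided difference formula gives, for $u,v\in\mathbb V_{jl}$,

$$\phi_{\rm MS}'(z)(u,v)=\tfrac12(x_j+x_l)v+\tfrac1{2\gamma}\big\{(x_j+x_l)(u-\gamma v)-(x_j+x_l)u\big\}=0.$$

The second case is symmetric. Hence $\phi'_{\rm MS}(z)(h,k)=\phi'_{\rm MS}(z)(\Pi h,\Pi k)$. In particular, $\phi_{\rm MS}'(0)=0$, so $\|\phi'_{\rm MS}(z)\|\lesssim\|z\|$ by Lemma 2.2. Taylor's formula now gives the claim. □

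**Theorem 5.1** *Let $\zeta^*$ solve (1), and let (A) hold on a ball $U$ with center $\zeta^*$. Then, for $\zeta\in U$ and $d=\|\zeta-\zeta^*\|$,*

$$f_{\rm MS}(\zeta)\gtrsim\min\{d^{4N},d^4\}.$$

*If $F$ is also monotone on $U$, then $N$ can be replaced with $\kappa_{\max}$.*

*Proof* Combine Lemma 2.1(b) with Theorems 3.1 and 4.3. □

When (A) holds on $\mathbb V$, Lipschitz continuity also gives $f_\alpha,f_\beta,f_{\rm MS}\lesssim1+d^4$. All three merit functions therefore grow exactly like $d^4$ at infinity.

## 6 Sharpness of the Growth Orders

We first construct an extremal problem on each simple algebra. We then connect these problems in a chain, much as in Sturm's example for linear matrix inequalities [16]. Along a curve $\zeta(t)$, all residuals are evaluated at $(\zeta(t),F(\zeta(t)))$.

**Lemma 6.1** *Let $\mathbb V$ be simple of rank $q$, and let $\kappa=\min\{q,3\}$. There are a monotone affine mapping $F$ with the uniform Jordan P-property, a solution $\zeta^*$ of (1), and elements $a\ne0$ and $w$, with the following properties as $t\downarrow0$.*

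(a) *Along some curve $\zeta^*+ta+o(t)$, we have $\|r\|=O(t^\kappa)$ and $\|\phi_{\rm MS}\|=O(t^{2\kappa})$.*

(b) *Along some curve $\zeta^*+ta+o(t)$, we have $\Theta=O(t^{\kappa+1})$.*

(c) *The solution of the SCCP for $F+t^\kappa w$ is $\zeta^*+ta+o(t)$.*

*Proof* For $q=1$, take $F(\zeta)=\zeta$, $\zeta^*=0$, $a=1$, $w=-1$ and the curve $\zeta(t)=t$.

For $q\ge2$, the classification of simple algebras [3] shows that $\mathbb V$ contains the algebra $\mathbb S^\kappa$ of real symmetric $\kappa\times\kappa$ matrices, with the same trace. For $q=2$, it is a three-dimensional Lorentz subalgebra. For $q\ge3$, it consists of the real matrices supported in the leading $3\times3$ block. Let $E_{jl}\in\mathbb S^\kappa$ have ones in positions $(j,l)$ and $(l,j)$, and zeros elsewhere. Put

$$(a,a')=(E_{11},E_{12})\ \text{ if }\kappa=2,\qquad(a,a')=(E_{12},E_{23})\ \text{ if }\kappa=3.$$

Define $L$ on $\mathbb V$ by

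$$La=a',\qquad La'=a'-\frac{\|a'\|^2}{\|a\|^2}\,a,\qquad L=I\ \text{ on }\{a,a'\}^\perp.$$

Then $\langle h,Lh\rangle=\operatorname{dist}(h,\mathbb Ra)^2$, so $L$ is monotone. If $h\circ Lh\in-\mathcal K$, taking traces gives $h=\tau a$ and $\tau^2a\circ a'=0$. Since $a\circ a'\ne0$, it follows that $h=0$. By compactness of the unit sphere, $L$ has the uniform Jordan P-property.

For (c), it suffices to find a point $\zeta^*+ta+o(t)$ whose natural residual for $F+t^\kappa w$ is $O(t^{\kappa+1})$. By Theorem 3.1, such a point is within $O(t^{1+1/\kappa})$ of the solution.

*Case (i): $\kappa=2$.* Take $F(\zeta)=L\zeta+E_{22}$ and $\zeta^*=0$. Let

$$u=(1,-t)^T,\qquad v=(t,1)^T,\qquad\lambda=\frac t{1-t+t^2},\qquad x=\lambda uu^T.$$

Then $x=ta+o(t)$, $(x,vv^T)\in\mathcal C$, and

$$y:=F(x)=\begin{pmatrix}2\lambda t&\lambda(1-t)\\\lambda(1-t)&1+\lambda t^2\end{pmatrix}=vv^T+t^2E_{11}+O(t^3).\tag{22}$$

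Hence $\|r(x,y)\|=O(t^2)$ and $x\circ y=x\circ(y-vv^T)=O(t^3)$. By (19), this proves (b). Moreover,

$$u^T(y-vv^T)v=\lambda(1-t+t^2)-t=0.$$

Lemma 5.1, applied at $z=(x,vv^T)$, gives $\|\phi_{\rm MS}(x,y)\|=O(t^4)$ and proves (a). Finally, (22) gives (c) with $w=-E_{11}$.

*Case (ii): $\kappa=3$.* Take $F(\zeta)=L\zeta+E_{33}-E_{11}$ and $\zeta^*=E_{11}$. For real $\mu$ and $\nu$, consider

$$x=\begin{pmatrix}1&t&\nu\\t&\mu&0\\\nu&0&0\end{pmatrix},\qquad y:=F(x)=\begin{pmatrix}0&0&\nu\\0&\mu&t\\\nu&t&1\end{pmatrix}.$$

The vectors $u=(1,t,-t^2/2)^T$ and $v=(-t^2/2,t,1)^T$ are orthogonal, so $z=(uu^T,vv^T)\in\mathcal C$.

First choose $\mu=t^2/2$ and $\nu=-t^2/2$. Then $(x,y)=z+O(t^2)$, and the matrix product $xy$ equals $t^4/4$ times the $3\times3$ identity matrix. By (8) and (19), $\Theta(x,y)=O(t^4)$, which proves (b).

Next choose $\mu=t^2$ and $\nu=-(t^2+t^4)/2$. Then

$$\begin{aligned}h&:=x-uu^T=\tfrac12t^3E_{23}-\tfrac12t^4E_{13}-\tfrac14t^4E_{33},\\ k&:=y-vv^T=\tfrac12t^3E_{12}-\tfrac12t^4E_{13}-\tfrac14t^4E_{11}.\end{aligned}$$

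Thus $\|r(x,y)\|=O(t^3)$. A direct computation gives

$$u^Thv=u^Tkv=\tfrac12t^3\big(t-\tfrac12t^3\big)-\tfrac12t^4\big(1+\tfrac14t^4\big)+\tfrac18t^6=O(t^6).$$

At $z$, the projection in Lemma 5.1 is $\Pi=4\mathcal L(c)\mathcal L(c')$, where $c=uu^T/\|u\|^2$ and $c'=vv^T/\|v\|^2$. Hence $\|\Pi h\|\lesssim|u^Thv|$ and $\|\Pi k\|\lesssim|u^Tkv|$. It follows that $\|\phi_{\rm MS}(x,y)\|=O(t^6)$, which proves (a). Finally,

$$F(uu^T)-vv^T=k-Lh=t^3\big(E_{12}-\tfrac12E_{23}\big)+O(t^4).$$

The point $uu^T$ therefore gives (c) with $w=\frac12E_{23}-E_{12}$. □

**Theorem 6.1** *On every Euclidean Jordan algebra, there is an affine Cartesian $P_0$ mapping $F$ with the uniform Jordan P-property for which (6) forces:*

(a) *$\theta\ge N$, if $\phi$ is any locally Lipschitz complementarity function;*

(b) *$\theta\ge M$, if $\phi$ is any complementarity function with a locally Lipschitz derivative;*

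(c) *$\theta\ge2N$, if $\phi=\phi_{\rm MS}$.*

*There is also a monotone affine mapping with the uniform Jordan P-property for which the same statements hold with $\kappa_{\max}$, $\kappa_{\max}+1$ and $2\kappa_{\max}$, respectively.*

*Proof* Number the factors so that $\kappa_1=\kappa_{\min}$. On $\mathbb V_i$, let $G_i$ be the mapping of Lemma 6.1, with data $\zeta_i^*$, $a_i$ and $w_i$. Put $\ell_i(\zeta_i)=\langle a_i,\zeta_i-\zeta_i^*\rangle/\|a_i\|^2$, and define

$$F_1(\zeta)=G_1(\zeta_1),\qquad F_i(\zeta)=G_i(\zeta_i)+\ell_{i-1}(\zeta_{i-1})\,w_i\quad(i\ge2).$$

Then $\zeta^*=(\zeta_1^*,\dots,\zeta_m^*)$ solves (1).

The linear part $L$ of $F$ is block lower triangular. If $h_i$ is the first nonzero block of $h$, Lemma 6.1 gives $\langle h_i,(Lh)_i\rangle\ge0$ and $h_i\circ(Lh)_i\notin-\mathcal K$. Thus $F$ is Cartesian $P_0$ and, by compactness, has the uniform Jordan P-property.

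Let $\zeta_1(t)$ be the curve of Lemma 6.1(a) or (b). For $i\ge2$, let $\zeta_i(t)$ be the solution of the SCCP on $\mathbb V_i$ for $G_i+\ell_{i-1}(\zeta_{i-1}(t))w_i$. By Lemma 6.1(c) and induction,

$$\zeta_i(t)=\zeta_i^*+t_ia_i+o(t_i),\qquad t_i=t^{1/(\kappa_2\cdots\kappa_i)}.$$

Hence $d=\|\zeta(t)-\zeta^*\|\asymp t^{\kappa_1/N}$. All blocks except the first are exactly complementary. Along the first curve, we therefore have

$$\|r\|=O(t^{\kappa_1})=O(d^N),\qquad\|\phi_{\rm MS}\|=O(t^{2\kappa_1})=O(d^{2N}).$$

This proves (c), and (a) follows from (8). Along the second curve, $\Theta=O(t^{\kappa_1+1})=O(d^M)$, so Lemma 4.1 and Theorem 4.1 give (b).

For the monotone statement, take $F_i(\zeta)=G_i(\zeta_i)$ in one factor with $\kappa_i=\kappa_{\max}$, and $F_j(\zeta)=\zeta_j$ in all the others. Use the curves of Lemma 6.1 in factor $i$, and keep the other blocks at zero. □

The last example shows that the Cartesian $P_0$-property cannot be omitted from Condition (A).

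*Example 6.1* On $\mathbb S^2$, take $F$, $x$, $y$ and $v$ as in (22). Near $t=0$, the entry $\lambda=x_{11}$ is a smooth coordinate on the curve, and $\psi(\lambda):=y-vv^T$ is smooth with $\psi(\lambda)=O(\lambda^2)$. Let $\chi$ be a smooth function with compact support that equals one near zero, and put

$$\widetilde F(\zeta)=F(\zeta)-\chi(\zeta_{11}/\delta)\,\psi(\zeta_{11}).$$

The perturbation has Lipschitz constant $O(\delta)$. For small $\delta>0$, the mapping $\widetilde F$ is therefore smooth, Lipschitz continuous and has the uniform Jordan P-property. However, $\widetilde F(x)=vv^T$ for all small $t\ge0$. An arc of solutions thus leaves $\zeta^*=0$, and (6) fails for every $\phi$ and every $\theta$.

## 7 Conclusions

For Lipschitz continuous Cartesian $P_0$ mappings whose limiting Jacobians have the P-property, we proved that the SCCP is uniquely solvable and found the worst-case growth of its merit functions on every symmetric cone. Near the solution, the order is $2M$ for $f_\alpha$ and $f_\beta$, and $4N$ for $f_{\rm MS}$. At infinity, all three have order four. The orders depend on each simple factor only through whether its rank is one, two, or at least three. Among complementarity functions with a locally Lipschitz derivative, the EP functions give the strongest local error bounds, up to constants.

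The orders are sharp for the class, and an individual problem may have smaller ones. Our constants come partly from compactness and are not explicit. We also do not know the worst-case orders for uniquely solvable semidefinite problems outside the Cartesian $P_0$ class.
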